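# POLYNOMIAL ESTIMATES OF THE STABILITY NUMBER FOR GRAPHS OF BOUNDED VC-DIMENSION

Claude

*Autonomous unpublished manuscript*

Grötschel, Lovász and Schrijver asked for a polynomial time computable number $\varphi(G)$ and a function $f$ with $\alpha(G)\le\varphi(G)\le f(\alpha(G))$. We show that for graphs of VC-dimension at most $d$ one can take $f(\alpha)=\alpha^{d+\varepsilon}$, for any fixed $d\ge1$ and $\varepsilon>0$. The algorithm is deterministic and finds a stable set with at least $\alpha(G)^{1/(d+\varepsilon)}$ vertices. The degree is optimal up to an additive constant: for $d\ge4$ it cannot be lowered to $d-3$ unless $NP\subseteq BPP$. For classes of linear neighborhood complexity, such as those of bounded twin-width, the same algorithm finds a stable set of size $\alpha(G)^{1/(1+\varepsilon)}$ without being given a decomposition. All these results hold for cliques too.

## 1. Introduction and notation

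The algorithms of Grötschel, Lovász and Schrijver [10] for perfect graphs rest on an upper bound $\vartheta(G)$ for the stability number $\alpha(G)$ which can be computed, to any given precision, in polynomial time. In Section 4 of [10] they point out that, by an example of Konjagin, $\vartheta$ is not bounded by any function of $\alpha$. They ask whether some other polynomial time computable upper bound is.

For the class of all graphs and computable $f$ the answer is negative, unless $k$-cliques can be detected in time $n^{o(k)}$; see [13]. We show here that for graphs of bounded VC-dimension the answer is positive with a polynomial $f$, and we locate the best degree of $f$ up to an additive constant.

All graphs $G=(V,E)$ are finite and simple, and $n=|V|\ge2$. We write $\alpha,\omega,\chi,\rho$ for the stability, clique, chromatic and clique cover numbers. Logarithms have base two. The symbol $N(v)$ denotes the neighborhood of $v$. It may be read as the open or as the closed neighborhood, provided that this is done consistently. We put $N(Q)=\bigcup_{v\in Q}N(v)$. The set $N(v)\cap T$ is the *trace* of $v$ on $T$, and for $P,T\subseteq V$ we set
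$$\operatorname{tr}(P,T):=|\{N(v)\cap T\mid v\in P\}|.$$

A family of sets *shatters* $T$ if its members cut out every subset of $T$. Its *VC-dimension* is the largest size of a shattered set. The VC-dimension of $G$ is that of $\{N(v)\mid v\in V\}$. A class of graphs has *linear neighborhood complexity* if there is a constant $c$ such that $\operatorname{tr}(V,T)\le c|T|$ for all its members and all $T\neq\emptyset$.

A hereditary class has bounded VC-dimension exactly when it omits a bipartite graph, the complement of a bipartite graph and a split graph; cf. [4]. Semialgebraic graphs of bounded complexity are examples [9], and with them the intersection graphs of segments, balls, boxes or simplices in any fixed dimension. Classes of bounded twin-width have linear neighborhood complexity [2].

Our results are the following. Throughout, $\varepsilon>0$ is a fixed rational number.

**(1.1) Theorem.** *For every fixed $d\ge1$ there is a deterministic polynomial time algorithm which, given a graph $G$ of VC-dimension at most $d$, finds a stable set of size at least $\alpha(G)^{1/(d+\varepsilon)}$ and an integer $\varphi$ with*
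$$\alpha(G)\le\varphi\le\alpha(G)^{d+\varepsilon}.$$

**(1.2) Theorem.** *For every fixed class of linear neighborhood complexity the same holds with $1+\varepsilon$ in place of $d+\varepsilon$.*

**(1.3) Theorem.** *Let $d\ge4$ and $c\ge1$. Unless $NP\subseteq BPP$, no polynomial time algorithm computes, for all graphs $G$ of VC-dimension at most $d$, a number $\varphi$ with $\alpha(G)\le\varphi\le c\,\alpha(G)^{d-3}$.*

The input is the abstract graph alone. The number $\varphi$ may depend on the order in which its vertices are listed. The sets $V\setminus N(v)$ are the neighborhoods of the complementary graph $\bar G$ under the opposite convention, and they have the same numbers of traces. So all three theorems hold for cliques as well.

The number $\vartheta$ cannot serve as $\varphi$ in these classes. Let $H$ be a nonbipartite $k$-regular Ramanujan graph of girth at least five [15]. Two of its neighborhoods share at most two vertices, so $\bar H$ has VC-dimension at most three. Moreover $\alpha(\bar H)=2$, while $\vartheta(\bar H)\ge1+k/(2\sqrt{k-1})$ by the eigenvalue bound of [14].

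The closest earlier work is that of Dreier, Mählmann and Siebertz [6]. They find stable sets of size $\alpha^{1/h}$ in graphs of half-graph index $h$, and of size about $\log\alpha$ in graphs of bounded co-matching index. Both conditions are stronger than bounded VC-dimension. They remark that bounded VC-dimension alone has not helped for stable sets and cliques as it has for domination. For bounded twin-width, Bergé et al. [1] obtain the approximation ratio $n^\varepsilon$ when a contraction sequence is supplied. Theorem (1.2) gives the ratio $\alpha^\varepsilon$ and needs no such sequence. For graphs with no induced $K_{a,b}$, a condition incomparable with ours, stable sets of size $\Omega(\alpha^{1/a})$ are found in [3] and [8].

There is also a line of Ramsey-type results. Improving on Fox, Pach and Suk [9], Nguyen, Scott and Seymour [17] proved that graphs of bounded VC-dimension contain a clique or a stable set of size $n^{\Omega(1)}$. The exponent $\Omega(1/d)$ is obtained in [19]. Such theorems do not let us choose between the two outcomes, and they give no comparison with $\alpha(G)$ when $\alpha(G)$ is much smaller than $n$. Still, our counting argument in Section 3 was suggested by the induction of [17], and [19] also builds its sets by repeatedly joining smaller ones. We further use Dudley's chaining (cf. [7]) and iterative reweighting as in [5].

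Section 2 collects the facts on set systems that we need. Section 3 introduces a property shared by the graphs of Theorems (1.1) and (1.2), and a number which measures the cost of prescribing traces. The algorithm is described and analyzed in Section 4, and applied in Section 5. The lower bound is proved in Section 6.

## 2. Nets and packings

By a *measure* we mean a nonnegative rational weighting $\nu$ of $V$ with $\nu(V)\le1$. A *$\theta$-net* for a family of subsets of $V$ is a set which meets every member $F$ with $\nu(F)>\theta$. Small nets exist by a theorem of Haussler and Welzl [12]. For their deterministic construction in the weighted case see [16] and [5].

**(2.1) Theorem.** *For every $D$ there are a constant $c$ and an algorithm with the following property. Given a family of VC-dimension at most $D$, a measure, and $0<\theta\le\frac12$, it finds a $\theta$-net of size at most $c\,\theta^{-1}\log\theta^{-1}$, in time polynomial in $\theta^{-1}$ and the length of the input.* □

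The next bound is due to Haussler [11].

**(2.2) Theorem.** *For every $D$ there is a constant $c$ with the following property. Let $0<\theta\le1$, and let $\mathcal F$ be a family of subsets of $Y$ of VC-dimension at most $D$. If the symmetric difference of any two distinct members has more than $\theta|Y|$ elements, then $|\mathcal F|\le(c/\theta)^D$.* □

By the Sauer–Shelah lemma [18], a family of VC-dimension $D$ cuts out at most $(t+1)^D$ subsets of a $t$-element set. Hence, if $G$ has bounded VC-dimension, then so has the family of differences $N(u)\setminus N(v)$, and so has the family of sets $N(B)$ with $|B|\le b$, for fixed $b$.

## 3. Tame graphs and the number $\Phi(P,U)$

For $0<p\le1$ let $T_p$ be the random subset of $T$ which contains each element independently with probability $p$. Let $C,r\ge1$ be integers. We call $G$ *$(C,r)$-tame* if
$$\operatorname{tr}(P,T)\le C\,p^{-r}\;\mathbb E\operatorname{tr}(P,T_p)\qquad\text{for all }P,T\subseteq V\text{ and }0<p\le1. \tag{3.1}$$
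Induced subgraphs of a $(C,r)$-tame graph are $(C,r)$-tame. If $T$ is shattered, then (3.1) with $P=V$ and $p=\frac12$ gives $(4/3)^{|T|}\le C2^r$. Thus tame graphs have bounded VC-dimension. The converse follows from the usual proof of the Sauer–Shelah lemma.

**(3.2) Lemma.** (a) *A graph of VC-dimension at most $d$, where $d\ge1$, is $(1,d)$-tame.*

(b) *If $\operatorname{tr}(V,T)\le C|T|$ for all $T\ne\emptyset$, then $G$ is $(C,1)$-tame.*

**Proof.** (a) Write $\mathcal F|Z=\{F\cap Z\mid F\in\mathcal F\}$. We show by induction on $|T|$ that, for every $d\ge0$, a family $\mathcal F$ of subsets of $T$ of VC-dimension at most $d$ satisfies $\mathbb E\,\#(\mathcal F|T_p)\ge p^d\,\#\mathcal F$.

This is clear if $\#\mathcal F\le1$. Otherwise $d\ge1$, and we choose $x\in T$. Let $\mathcal F'=\mathcal F|(T-x)$, and let $\mathcal F''$ consist of the sets $F\subseteq T-x$ for which both $F$ and $F+x$ belong to $\mathcal F$. Then $\#\mathcal F=\#\mathcal F'+\#\mathcal F''$, and $\mathcal F''$ has VC-dimension at most $d-1$. For $Z\subseteq T-x$ we have
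$$\#(\mathcal F|Z)=\#(\mathcal F'|Z),\qquad \#(\mathcal F|(Z+x))\ge\#(\mathcal F'|Z)+\#(\mathcal F''|Z).$$
So the expectation is at least $p^d\,\#\mathcal F'+p\cdot p^{d-1}\#\mathcal F''=p^d\,\#\mathcal F$.

(b) We may assume $P\neq\emptyset$. Choose a maximal sequence $x_1,\dots,x_t$ in $T$ such that each $x_i$ distinguishes two vertices of $P$ which have the same trace on $\{x_1,\dots,x_{i-1}\}$. By maximality,
$$\operatorname{tr}(P,T)=\operatorname{tr}(P,\{x_1,\dots,x_t\})\le C\max(t,1).$$
In any subsequence, each term still distinguishes two vertices which agree on the earlier terms. A subsequence of length $j$ therefore yields at least $j+1$ traces. Hence $\mathbb E\operatorname{tr}(P,T_p)\ge1+pt\ge p\max(t,1)$. □

From here to the end of Section 4, $G$ is $(C,r)$-tame, $m\ge2$ is a fixed integer, and $R:=4m$.

We shall build a stable set of size $m^\ell$ from $m$ stable sets of size $m^{\ell-1}$. Each of these must leave room for the later ones, so its neighborhood must be small. We arrange this by requiring that it has few traces on certain prescribed sets.

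**(3.3) Definition.** Let $U=(U_0,\dots,U_{\ell-1})$ be a list of subsets of $V$, of length $\ell\ge0$. A *$U$-set* is a stable set $Q$ with $|Q|=m^\ell$ and $\operatorname{tr}(Q,U_k)\le m^k$ for $0\le k<\ell$.

Let $Z(U)$ be the union of the independent random sets $(U_k)_{R^{-k}}$, $0\le k<\ell$, and put
$$\Phi(P,U):=\mathbb E\operatorname{tr}(P,Z(U)).$$
This number is used only in the analysis. It does not increase when $P$ is replaced by a subset, and it is at least one if $P\ne\emptyset$.

For $\ell\ge1$ and sets $S_0,\dots,S_{\ell-2}\subseteq V$ we define two further lists, of lengths $\ell$ and $\ell-1$:
$$U^\circ:=(\emptyset,U_1,\dots,U_{\ell-1}),\qquad U^+:=(U_1\cup S_0,\dots,U_{\ell-1}\cup S_{\ell-2}).$$

**(3.4) Lemma.** (a) *If $P_1,\dots,P_t$ are the classes of vertices of $P$ with equal trace on $U_0$, then $\sum_i\Phi(P_i,U^\circ)=\Phi(P,U)$.*

(b) *If $\sum_k|S_k|R^{-k}\le1$, then $\Phi(P,U^+)\le3CR^r\,\Phi(P,U^\circ)$.*

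**Proof.** (a) The set $Z(U)$ is distributed as $U_0\cup Z(U^\circ)$, and $\operatorname{tr}(P,U_0\cup Z)=\sum_i\operatorname{tr}(P_i,Z)$ for every $Z$.

(b) Let $U^-=(U_1,\dots,U_{\ell-1})$, with indices starting again at zero. We can generate $Z(U^+)$ by adding to $Z(U^-)$ the independent random sets $(S_k\setminus U_{k+1})_{R^{-k}}$. Each added vertex at most doubles the number of traces. Therefore
$$\Phi(P,U^+)\le\Phi(P,U^-)\prod_k(1+R^{-k})^{|S_k|}\le3\,\Phi(P,U^-).$$

Next, we can generate $Z(U^\circ)$ by thinning each of the random sets which make up $Z(U^-)$, keeping each element with probability $1/R$. The vertices of $Z(U^-)$ then survive independently, each with probability at least $1/R$. Applying (3.1) to every value of $Z(U^-)$ gives $\Phi(P,U^-)\le CR^r\Phi(P,U^\circ)$. □

The factor in (b) does not depend on the sets already in the list, however large they are. This is why each level of the recursion costs only a constant factor.

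## 4. An algorithm for finding $U$-sets

We first fix some constants, all depending only on $C$, $r$ and $m$. Put $\theta_k=(2m)^{-k}$. For $k\ge1$ let $s_k=O(k(2m)^k)$ be the bound of Theorem (2.1) on the size of a $\theta_k$-net for the differences $N(u)\setminus N(v)$. Choose $k_0\ge1$ such that
$$\sum_{k\ge k_0}s_kR^{-k}\le1,\qquad\sum_{k\ge k_0}m^{k+1}\theta_k\le\frac1{128m}. \tag{4.1}$$
This is possible because both series converge. Set
$$\eta:=\frac1{128\,m^{k_0+1}},\qquad\sigma:=\frac\eta{16},\qquad a:=32+\lceil\log\sigma^{-1}\rceil,\qquad\Lambda:=6CR^r.$$
Let the integer $b\ge1$ bound the size of a $\sigma$-net for the neighborhoods, as in Theorem (2.1).

The algorithm has one more parameter, $M=2^\mu$ with an integer $1\le\mu\le\lceil\log n\rceil$, which stays the same in all recursive calls. For $W\ne\emptyset$ put $h(W):=\lfloor\log_M|W|\rfloor$, and let $J:=a+\lceil\log n\rceil$.

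**(4.2) Algorithm.** FIND$(W,U)$. The input is a set $W\subseteq V$ and a list $U$ of length $\ell$. The output is a $U$-set contained in $W$, or "failure".

(4.2.1) If $W=\emptyset$, report failure. Otherwise, if $\ell=0$, return one vertex of $W$.

(4.2.2) Partition $W$ into classes of vertices with equal trace on $U_0$. Carry out (4.2.3)–(4.2.5) for each class $Y$. If nothing is returned, report failure.

(4.2.3) Let $\mathcal F=\{Y\cap N(B)\mid B\subseteq Y,\ |B|\le b\}$. For $a\le j\le J$ choose greedily a maximal subfamily $\mathcal F_j$ in which any two distinct members have a symmetric difference of more than $|Y|M^{-j}$ elements.

(4.2.4) For $a\le j<J$ and all $F\in\mathcal F_j$, $F'\in\mathcal F_{j+1}$ with $|F\setminus F'|\le|Y|M^{1-j}$, call FIND$(F\setminus F',U^\circ)$. If a call succeeds, return its output.

(4.2.5) For each $F\in\mathcal F_a$ do the following. Put $Y'=Y\setminus F$. Let $\nu(v)=1/|Y|$ for $v\in Y'$ and $\nu(v)=0$ elsewhere. Perform $32\mu$ *rounds*, each consisting of these three steps.

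1. For $k_0\le k\le\ell-2$ compute a $\theta_k$-net $S_k$, of size at most $s_k$, for the differences $N(u)\setminus N(v)$ with respect to $\nu$. Put $S_k=\emptyset$ for $k<k_0$, and form $U^+$. Let $Y_\nu=\{v\in Y'\mid\nu(N(v))\le\eta\}$.
2. Start with $Q=\emptyset$. Up to $m$ times, call FIND$(Y_\nu\setminus(Q\cup N(Q)),U^+)$ and add its output to $Q$, stopping at the first failure. If all $m$ calls succeed, return $Q$.
3. Otherwise put $X=Y'\cap N(Q)$. Double $\nu$ on $X$, and then multiply all of $\nu$ by $64/65$.

After the last round, let $Y''$ be the set of vertices which belonged to $X$ in at least $2\mu$ rounds. Call FIND$(Y'',U^\circ)$. If this call succeeds, return its output. □

Steps (4.2.3) and (4.2.4) serve to remove almost all vertices which have many neighbors in an unknown large stable set. The rounds then try to assemble $m$ smaller solutions. If they keep failing, the sets $X$ keep hitting the unknown stable set, and this confines a good part of it to the much smaller set $Y''$.

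**(4.3) Lemma.** *The algorithm terminates, and every set it returns is a $U$-set contained in $W$. In (4.2.5) we always have $\nu(V)\le1$ and $\nu(v)\le M^{32}/|Y|$ for all $v$, and $|Y''|\le|Y|/M$.*

**Proof.** We use induction on $\ell$ and, for fixed $\ell$, on $|W|$. The cases in (4.2.1) are clear.

Consider a round at whose start $\nu(V)\le1$, and let $Q'$ be the output of one call in its second step. Then $Q'$ is a $U^+$-set contained in $Y_\nu$. We claim that
$$\nu(N(Q'))\le\frac1{64m}. \tag{4.4}$$
If $\ell-1\le k_0$, the left side is at most $m^{k_0}\eta$, and the claim holds.

Otherwise, for $k_0\le k\le\ell-2$ let $D_k\subseteq Q'$ contain one vertex for each trace of $Q'$ on $S_k$, and put $D_{\ell-1}=Q'$. Then $|D_k|\le m^k$. For each $u\in D_{k+1}$ there is a $v\in D_k$ with the same trace on $S_k$. The set $N(u)\setminus N(v)$ misses the net $S_k$, so its measure is at most $\theta_k$. Summing over $u$ and $k$ and using (4.1), we get
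$$\nu(N(Q'))\le\nu(N(D_{k_0}))+\sum_{k=k_0}^{\ell-2}m^{k+1}\theta_k\le m^{k_0}\eta+\frac1{128m}=\frac1{64m}.$$
This proves (4.4).

It follows that $\nu(X)\le1/64$, so $\nu(V)\le1$ still holds after the round. There are $32\mu$ rounds, so $\nu(v)\le M^{32}/|Y|$ at all times. Since $65/64<2^{1/32}$, each vertex of $Y''$ ends with weight at least $2^{2\mu}2^{-\mu}/|Y|=M/|Y|$. Hence $|Y''|\le|Y|/M$. In particular, all calls with the list $U^\circ$ are made on proper subsets of $W$, and the algorithm terminates.

A $U^\circ$-set contained in $Y$ is a $U$-set, because $Y$ has only one trace on $U_0$. Finally, a set $Q$ returned in a round is the union of $m$ disjoint $U^+$-sets in $Y$ with no edges between them. So it is stable and has $m^\ell$ vertices. It has one trace on $U_0$, and at most $m\cdot m^{k-1}$ traces on $U_k$ for $k\ge1$. □

We now show that the algorithm succeeds whenever $W$ contains a sufficiently large stable set.

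**(4.5) Lemma.** *Suppose $W$ contains a nonempty stable set $P$ with*
$$|P|\ge16\,b\;\Lambda^\ell\;16^{h(W)}\;\Phi(P,U).$$
*Then FIND$(W,U)$ succeeds.*

**Proof.** We use induction on $\ell+h(W)$. The case $\ell=0$ is clear. Let $\ell\ge1$ and suppose the algorithm reports failure.

By Lemma (3.4)(a) there is a class $Y$ meeting $P$ for which
$$\frac{|P\cap Y|}{\Phi(P\cap Y,U^\circ)}\ge\frac{|P|}{\Phi(P,U)}.$$
We replace $P$ by $P\cap Y$. Then
$$|P|\ge16\,b\;\Lambda^\ell\;16^{h(Y)}\;\Phi(P,U^\circ). \tag{4.6}$$
In particular $|P|\ge16b$ and $|P|\ge16m^\ell$.

Call $v\in Y$ *heavy* if $|N(v)\cap P|>\sigma|P|$. Theorem (2.1), applied to the uniform measure on $P$, gives a set $B\subseteq P$ with $|B|\le b$ which meets the neighborhood of every heavy vertex. Thus $F^*:=Y\cap N(B)$ belongs to $\mathcal F$ and contains all heavy vertices. As $P$ is stable, $|P\cap F^*|\le b$.

By maximality of $\mathcal F_j$, some $F_j\in\mathcal F_j$ differs from $F^*$ in at most $|Y|M^{-j}$ elements. Since $|Y|M^{-J}<1$, we have $F_J=F^*$. Therefore
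$$F_a\subseteq F^*\cup\bigcup_{j=a}^{J-1}(F_j\setminus F_{j+1}),\qquad|F_j\setminus F_{j+1}|\le2|Y|M^{-j}\le|Y|M^{1-j}.$$
So every set $F_j\setminus F_{j+1}$ is tried in (4.2.4). Suppose one of them contained at least $2^{-j}|P|$ vertices of $P$. Its value of $h$ is at most $h(Y)-(j-1)$, and $2^j\le16^{j-1}$. By (4.6) and the induction hypothesis, the call would have succeeded. Consequently
$$|P\cap F_a|\le b+2^{1-a}|P|\le|P|/8. \tag{4.7}$$

Now consider (4.2.5) for $F=F_a$. The heavy vertices of $Y'$ lie in $F^*\setminus F_a$, so there are at most $|Y|M^{-a}$ of them. By Lemma (4.3), their total weight in any round is at most $M^{32-a}\le\sigma$. It follows that
$$\frac1{|P|}\sum_{u\in P}\nu(N(u))=\sum_{v\in Y'}\nu(v)\frac{|N(v)\cap P|}{|P|}\le2\sigma=\frac\eta8.$$
Hence at most $|P|/8$ vertices $u\in P$ have $\nu(N(u))>\eta$. Together with (4.7), this gives $|P\cap Y_\nu|\ge\frac34|P|$ in every round.

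We claim that in every round
$$|P\cap X|>|P|/8. \tag{4.8}$$
Suppose not, and let $Q$ be the set built when the failing call of that round is made. Since $|Q|\le m^\ell\le|P|/8$, the set $Y_\nu\setminus(Q\cup N(Q))$ contains a subset $P'$ of $P$ with $|P'|\ge|P|/2$. By (4.1) and Lemma (3.4)(b),
$$\Phi(P',U^+)\le\tfrac12\Lambda\,\Phi(P,U^\circ).$$
With (4.6) this yields $|P'|\ge16b\,\Lambda^{\ell-1}16^{h(Y)}\Phi(P',U^+)$. By the induction hypothesis the call succeeds, a contradiction. This proves (4.8).

Summing (4.8) over the $32\mu$ rounds, we obtain
$$4\mu|P|<32\mu\,|P\cap Y''|+2\mu|P|.$$
So $|P\cap Y''|>|P|/16$. By Lemma (4.3), $h(Y'')\le h(Y)-1$. Hence (4.6) and the induction hypothesis show that FIND$(Y'',U^\circ)$ succeeds. This contradiction proves the lemma. □

**(4.9) Lemma.** *There is a constant $c=c(C,r,m)$ such that, for $m^\ell\le n$, the running time of FIND$(W,U)$ is at most $n^cM^{c\ell}$.*

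**Proof.** Apart from its recursive calls, an execution takes time polynomial in $n$. Indeed, $|\mathcal F|\le(n+1)^b$, there are $O(\log n)$ values of $j$ and $O(\log n)$ rounds for each $F$, the weights have $O(\log n)$ digits, and $\theta_k^{-1}\le(2m)^\ell\le n^2$. Calls on the empty set can be charged to the caller. It remains to count the calls on nonempty sets.

By Theorem (2.2) and $M\ge2$, there is a constant $c_1$ with $|\mathcal F_j|\le M^{c_1j}$. For a class $Y$, the algorithm makes the following calls, all on subsets of $Y$:

- in (4.2.4), for each $j\ge a$, at most $M^{3c_1j}$ calls in which $\ell+h$ drops by at least $j-1$;
- in (4.2.5), at most $M^{c_1a}(32\mu m+1)\le M^{c_2}$ calls in which $\ell+h$ drops by at least one, where $c_2$ is a constant.

Choose a constant $c_3\ge1$ such that, for all $M\ge2$,
$$\sum_{j\ge a}M^{3c_1j-c_3(j-1)}+M^{c_2-c_3}\le\tfrac12.$$
We claim that the total number of calls, the first one included, is at most $|W|M^{c_3(\ell+h(W))}$. This is clear for $\ell=0$. For $\ell\ge1$, induction bounds the number by
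$$1+\tfrac12\sum_Y|Y|\,M^{c_3(\ell+h(W))},$$
and the claim follows because the classes $Y$ partition $W$. Since $M^{h(W)}\le n$, the lemma is proved. □

## 5. Polynomial algorithms for the stable set, clique, coloring and clique cover problems

A large $M$ makes the factor $16^{h(W)}$ in Lemma (4.5) small, and a small $M$ keeps the running time low. Taking $M$ close to $n^{1/\ell}$ achieves both.

**(5.1) Theorem.** *For fixed $C$, $r$ and $\varepsilon$ there is a deterministic polynomial time algorithm which, given a $(C,r)$-tame graph $G$, finds a stable set $Q$ with $\alpha(G)\le|Q|^{r+\varepsilon}$.*

**Proof.** Choose $m$ so large that
$$16\Lambda=96\,C(4m)^r\le m^{r+\varepsilon/2}.$$
For each $\ell\ge1$ with $m^\ell\le n$, put $\mu=\lceil(\log n)/\ell\rceil$ and run FIND$(V,U)$, where $U$ consists of $\ell$ empty sets. We have $M^\ell\le2^\ell n\le n^2$, so by Lemma (4.9) this takes polynomial time.

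Moreover $h(V)\le\ell$, and $\Phi(P,U)=1$ for every nonempty $P$. By Lemma (4.5), the run succeeds whenever $\alpha(G)\ge16b(16\Lambda)^\ell$.

Let $s=m^\ell$ be the largest size found. If all runs fail, take a single vertex and $\ell=0$. Either the run for $\ell+1$ failed or $m^{\ell+1}>n$. In both cases
$$\alpha(G)<16b(16\Lambda)^{\ell+1}\le c\,s^{r+\varepsilon/2},\qquad\text{where }c=256\,b\Lambda.$$

To remove the constant, put $s_0=\lceil c^{2/\varepsilon}\rceil$ and find a stable set of size $\min(\alpha(G),s_0)$ by exhaustive search. Let $Q$ be the larger of the two sets. If $|Q|<s_0$, then $Q$ is a maximum stable set. Otherwise $c\le|Q|^{\varepsilon/2}$, and so $\alpha(G)\le|Q|^{r+\varepsilon}$. □

Theorems (1.1) and (1.2) follow from Lemma (3.2) and Theorem (5.1), with $\varphi:=\lfloor|Q|^{r+\varepsilon}\rfloor$.

Standard reductions now give approximation algorithms for the weighted stable set and clique problems, and for the unweighted coloring and clique cover problems.

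**(5.2) Corollary.** *Let $\delta=1/(d+\varepsilon)$ for the graphs of VC-dimension at most $d$, where $d\ge1$ is fixed, or let $\delta=1/(1+\varepsilon)$ for a fixed class of linear neighborhood complexity. On these graphs one can approximate in polynomial time*

(a) *the weighted stable set problem and the coloring problem within a factor $O(\alpha(G)^{1-\delta})$;*

(b) *the weighted clique problem and the clique cover problem within a factor $O(\omega(G)^{1-\delta})$.*

**Proof.** By complementation it suffices to prove (a). Write $\alpha=\alpha(G)$ and $\chi=\chi(G)$.

Given positive integer weights $w_v$, apply Theorem (5.1) to each nonempty set $V_i=\{v\mid2^i\le w_v<2^{i+1}\}$. Let $z$ be the largest weight of a stable set found. Then a stable set has at most $(z/2^i)^{1/\delta}$ vertices in $V_i$. The sets $V_i$ with $2^i\le z\alpha^{-\delta}$ contribute at most $2z\alpha^{1-\delta}$ to its weight. The others contribute at most
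$$\sum_{i:\ 2^i>z\alpha^{-\delta}}2^{i+1}(z/2^i)^{1/\delta}=O(z\alpha^{1-\delta}),$$
since the terms decrease geometrically.

For coloring, remove stable sets one after another. When $t$ vertices remain, we remove at least $(t/\chi)^\delta$ of them. Number the vertices $n,n-1,\dots,1$ in order of removal, and divide the cost of each color equally among its vertices. Vertex $t$ pays at most $(\chi/t)^\delta$. The number of colors is therefore $O(\chi^\delta n^{1-\delta})$, which is $O(\chi\alpha^{1-\delta})$ because $n\le\chi\alpha$. □

## 6. A lower bound for the degree of $f$

We use the following theorem of Zuckerman [20], which derandomizes a result of Håstad: for every $\xi>0$ it is $NP$-hard to distinguish graphs with $\alpha(G)\ge n^{1-\xi}$ from graphs with $\alpha(G)\le n^\xi$. We lower the VC-dimension by deleting edges at random. Related random constructions appear in [3] and [9].

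**Proof of Theorem (1.3).** Let $\kappa=1/(d-3+1/d)$. Since $(d-3)\kappa<1$, we can choose $\xi>0$ with
$$(d-3)(\kappa+\xi)<1-\xi. \tag{6.1}$$
Given $G$, let $G'$ be the spanning subgraph which keeps each edge independently with probability $p=2^{-\lceil\kappa\log n\rceil}$. Thus $n^{-\kappa}/2\le p\le n^{-\kappa}$.

Suppose that a set $T$ of $d+1$ vertices is shattered in $G'$. Its $\binom{d+1}2$ subsets of size $d-1$ are the traces of distinct vertices, and at least $(d+1)(d-2)/2$ of these vertices lie outside $T$. So $G'$ has a subgraph with
$$v=\frac{(d+1)d}2\ \text{ vertices and }\ e=\frac{(d+1)(d-2)(d-1)}2\ \text{ edges}.$$
Now $e/v=d-3+2/d>1/\kappa$. The expected number of such subgraphs is therefore $O(n^vp^e)=o(1)$. Hence $G'$ has VC-dimension at most $d$ with probability $1-o(1)$.

If $\alpha(G)\ge n^{1-\xi}$, then also $\alpha(G')\ge n^{1-\xi}$.

Suppose instead that $\alpha(G)\le n^\xi$, and put $t=\lceil8n^\xi p^{-1}\ln n\rceil$. By Turán's theorem any $t$ vertices span at least $t^2/(4n^\xi)$ edges of $G$. The probability that $G'$ has a stable set of size $t$ is thus at most
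$$n^t\exp\bigl(-pt^2/(4n^\xi)\bigr)\le n^{-t}.$$
So, with probability $1-o(1)$, we have $\alpha(G')=O(n^{\kappa+\xi}\log n)$. For large $n$, (6.1) then gives $c\,\alpha(G')^{d-3}<n^{1-\xi}$.

Run the supposed algorithm on $G'$, stop it if it exceeds its time bound, and compare its output with $n^{1-\xi}$. This separates the two cases with probability $1-o(1)$. Hence $NP\subseteq BPP$. □

## 7. Conclusions

For graphs of VC-dimension at most $d$, the problem posed in [10] has a solution with a polynomial $f$. If $d\ge4$ and $NP\not\subseteq BPP$, the infimum of the possible degrees lies between $d-3$ and $d$. We do not know its exact value.

The exponent of our running time depends on the class and on $\varepsilon$, and it is very large, so the algorithm is not one to be implemented as it stands. It would be interesting to know whether the same guarantee is given by a convex relaxation, such as a fixed level of one of the semidefinite hierarchies which begin with $\vartheta$.

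Finally, perfect graphs have unbounded VC-dimension, and yet they admit $f(\alpha)=\alpha$. Our theorems and those of [10] thus give two unrelated reasons for a polynomial $f$ to exist. We have not determined which hereditary classes admit one.
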